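\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{All-Policy Value Function Approximation Is Always Linear:\\ Universal Features and Polynomial-Time Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

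\begin{abstract}
Guarantees for simulation-based policy iteration usually assume that one function class approximates the value function of every policy. We prove that, for this task, nonlinear classes such as neural networks are at most polynomially more economical than linear ones. We construct a single feature map from the transition probabilities alone. For any costs, if some class of pseudo-dimension $d$ approximates all value functions within $\delta$ in the sup norm, then our features, added to the value of one base policy, approximate them within $2\delta+\eps$. The weights have norm $O(\sqrt d/(\eps(1-\alpha)^4))$, where $\alpha$ is the discount factor, whatever the number of states. The factor $2$ is optimal. We then give a gradient descent algorithm for known models that is supplied with no features, function class or regression oracle. Given a sampling distribution that covers an optimal policy, it attains loss $4\delta/(1-\alpha)^2+\eps$ in polynomial time, again independent of the number of states.
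\end{abstract}

\section{Introduction}
This paper concerns Markov decision processes (MDPs) whose model is known but whose states are too numerous to list. Policy iteration for such problems simulates the current policy from a few states and fits a function to the observed returns. It then chooses the next policy by looking ahead with that function. In practice the function is a neural network \cite{silver}, while most of the theory takes it to be linear in given features.

Winnicki and Srikant \cite{ws22}, building on \cite{tsitsiklis}, analyze the linear scheme with unbiased rollouts and lookahead. Their bounds do not mention the number of states. They depend instead on a quantity $\delta_2$, the largest sup-norm error of the fitted value function over \emph{all} policies. Similar quantities appear in \cite{munos,wlls,ws23}, and the requirement that they be small is often called all-policy realizability. This leaves three questions. For which MDPs can few features approximate every policy? What should those features be? And, as asked at the end of \cite{ws22}, what happens when a neural network takes their place?

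The route to neural networks proposed in \cite{ws22} is to train them in a regime where they behave linearly. Supervised learning suggests that this gives up a great deal, because a class of dimension $d$ can need exponentially many linear features \cite{bendavid,kamath}. We show that no such gap exists when the targets are the values of all policies of an MDP.

The paper makes the following contributions:
\begin{itemize}
\item We construct universal features (Theorem~\ref{thm:universal}). Their kernel is the overlap between the discounted occupancy measures of one arbitrary base policy, so it does not depend on the costs. For every cost function it competes with every function class, losing a factor of $2$ in error and a polynomial factor in complexity. The factor $2$ is optimal, and the statement fails exponentially if only some of the policies are approximated. The theorem covers state values, action values and the quantities compared by multi-step lookahead.

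\item The theorem comes from a structural fact: all-policy realizability implies a form of coverage (Lemma~\ref{lem:cover}). For each policy there is a measure of mass linear in $d$ such that decisions matter only at states reached with probability below that measure. For state values, as used in \cite{ws22}, this forces the action gap to be small outside a set of states of size linear in $d$.

\item We turn the construction into an algorithm (Theorem~\ref{thm:alg}). It uses rollouts, ratios of one-step transition probabilities, and a sampling distribution that covers an optimal policy. It finds a near-optimal policy in polynomial time whenever a small class approximating all action values \emph{exists}. The class is never shown to the algorithm, and fitting it may be intractable.
\end{itemize}

Earlier algorithms for all-policy realizability fall into two groups:
\begin{itemize}
\item Those that are given linear features \cite{ws22,lsw,capi,skip,frozen,zheng}. Several run in polynomial time, and some need much weaker access to the MDP than we do.
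\item Those that are given a general function class and a routine for optimizing over it, together with a coverage condition \cite{kl,akls,resets}.
\end{itemize}
We know of no earlier guarantee under this assumption that is polynomial in time and uses neither. The closest in spirit is Rust's randomized method \cite{rust}, which needs no features but assumes regular transition densities. Theorem~\ref{thm:alg} allows arbitrary transitions.

The best features for approximating all policies were sought by Bellemare et al.\ \cite{bellemare}, who reduce the problem to exponentially many extremal value functions. Features built from occupancy measures go back to \cite{dayan}. Their optimality has been studied for random rewards \cite{lelan,ollivier}, and an exact representation for all rewards is constructed in \cite{touati} with as many features as state-action pairs. These works do not compare linear features with nonlinear classes.

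Two structural results are close to Lemma~\ref{lem:cover}. Weisz, Gy\"orgy and Szepesv\'ari \cite{skip} show that an MDP with linear action values becomes nearly a linear MDP once states with unimportant decisions are skipped. They start from linear features, which for us are the conclusion. Amortila et al.\ \cite{latent} derive approximate linear structure from the assumption that one measure dominates all transition distributions. We derive a domination property from approximability.

Our proofs borrow the thinning of a family of measures from Rosenthal \cite{rosenthal}, the filling scheme for Markov chains from Rost \cite{rost}, and the histogram intersection kernel from \cite{swain}. The outer loop of the algorithm runs exponential weights at each state, as in \cite{evendar,politex}. Its inner loop ignores small residuals so that distribution shift does not amplify approximation error, an idea related to \cite{ack}.

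\section{Preliminaries}\label{sec:prelim}
The MDP has a finite state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, and discount factor $\alpha\in(0,1)$. We write
\[
L:=1/(1-\alpha).
\]
Action $u$ at state $i$ has expected cost $g(i,u)$, and the next state is drawn from the row vector $P_{(i,u)}$.

\begin{assumption}\label{as:cost}
All realized costs lie in $[0,1]$.\hfill$\diamond$
\end{assumption}

Policies are stationary. We use $\mu$ for deterministic ones and $\pi$ for possibly randomized ones. Policy $\pi$ has cost vector $g_\pi$, transition matrix $P_\pi$ and Bellman operator $T_\pi J=g_\pi+\alpha P_\pi J$, whose fixed point is $J^\pi$. Its action values are $Q^\pi(i,u)=g(i,u)+\alpha P_{(i,u)}J^\pi$. All these values lie in $[0,L]$. An optimal policy $\mu^*$ attains $J^*=\min_\mu J^\mu$. For any two policies,
\begin{equation}\label{eq:pd}
J^{\pi'}-J^\pi=(I-\alpha P_\pi)^{-1}(J^{\pi'}-T_\pi J^{\pi'}).
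\end{equation}

A \emph{measure} is a nonnegative row vector $x$ indexed by $\cS$. We write $x(W)=\sum_{i\in W}x(i)$ and $|x|=x(\cS)$. Inequalities, minima and positive parts are taken componentwise.

To treat several kinds of value function at once, fix a finite set $\cZ$ of \emph{queries}. Each $z\in\cZ$ has a number $c_z$ and a measure $p_z$ with $|p_z|\le1$. Define
\[
q^\pi(z):=c_z+p_zJ^\pi,\qquad \rho_z^\pi:=p_z(I-\alpha P_\pi)^{-1}.
\]
Thus $\rho_z^\pi$ is a discounted occupancy measure, and $|\rho_z^\pi|\le L$. Three cases are of interest.
\begin{itemize}
\item \emph{State values:} $\cZ=\cS$, $p_i$ is the point mass at $i$, and $q^\pi=J^\pi$.
\item \emph{Action values:} $\cZ=\cS\times\cA$, $p_z=\alpha P_z$, and $q^\pi=Q^\pi$.
\item \emph{$H$-step lookahead values:} $z=(i,\mu_1,\dots,\mu_H)$ and $q^\pi(z)=(T_{\mu_1}\cdots T_{\mu_H}J^\pi)(i)$.
\end{itemize}
In each case $p_z$ depends only on the transition probabilities.

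Queries $z_1,\dots,z_n$ are \emph{$\delta$-shattered} if there are thresholds $t_1,\dots,t_n$ such that for every $\sigma\in\{-1,1\}^n$ some deterministic policy $\mu$ satisfies $\sigma_l(q^\mu(z_l)-t_l)>\delta$ for all $l$.

\begin{assumption}\label{as:dim}
For an integer $d\ge1$ and a number $\delta\ge0$, no $d+1$ queries are $\delta$-shattered.\hfill$\diamond$
\end{assumption}

This is a bound on the fat-shattering dimension of $\{q^\mu\}$. It holds whenever some class of pseudo-dimension $d$ approximates every $q^\mu$ within $\delta$ in the sup norm, because the approximants lie on the same sides of the thresholds. ReLU networks with $w$ weights and depth $D$ have $d=O(wD\log w)$ \cite{bhlm}. In the setting of \cite{ws22} with $d$ features, the assumption holds in the three cases above with $\delta=\delta_2$, $\alpha\delta_2$ and $\alpha^H\delta_2$, respectively.

\begin{remark}\label{rem:vq}
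Suppose a class of pseudo-dimension $d_0$ approximates every $J^\mu$ within $\delta_0$. Then Assumption~\ref{as:dim} holds for action values with $\delta=\alpha\delta_0+\eps$ and $d=O(d_0L^2/\eps^2)$. To see this, clip the class to $[0,L]$ and let $z_1,\dots,z_n$ be $\delta$-shattered. Averaging over uniform signs and applying Jensen's inequality gives $n\eps\le E\sup_f\sum_l\sigma_lf(x_l)$, where $x_l\sim P_{z_l}$. The right side is $O(L\sqrt{d_0n})$ by the standard Rademacher bound \cite{vdvw}.
\end{remark}

We need three elementary facts. The last is known from \cite{dadashi}.

\begin{lemma}\label{lem:basic}
(a) If $\mu$ and $\mu'$ agree outside $W\subseteq\cS$, then $|q^{\mu'}(z)-q^\mu(z)|\le L\rho_z^\mu(W)$.

(b) Changing the action of $\mu$ to $u$ at the single state $i$ changes the value at $i$ by at least $|Q^\mu(i,u)-J^\mu(i)|$.

(c) Every $J^\pi$ is a convex combination of vectors $J^\mu$.
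\end{lemma}
\begin{proof}
The vector $J^{\mu'}-T_\mu J^{\mu'}$ vanishes outside $W$ and has entries in $[-L,L]$, so (a) follows from \eqref{eq:pd}.

Let $\pi_u$ be $\pi$ changed to play $u$ at $i$. Let $v(j)=E[\alpha^\tau]$, where $\tau\ge0$ is the time to reach $i$ from $j$. This vector does not depend on $u$. Column $i$ of $(I-\alpha P_{\pi_u})^{-1}$ equals $G_uv$ for some $G_u\ge1$, so \eqref{eq:pd} gives
\[
J^{\pi_u}-J^\pi=(Q^\pi(i,u)-J^\pi(i))\,G_uv.
\]
Since $v(i)=1$, this proves (b). It also shows that $J^\pi$ is the average of the $J^{\pi_u}$ with weights proportional to $\pi(u|i)/G_u$. Repeating this at each state proves (c).
\end{proof}

\section{Universal Features}\label{sec:universal}
Fix an arbitrary deterministic \emph{base policy} $b$. Let $\cH=L^2(\cS\times[0,\infty))$, with counting measure on $\cS$ and Lebesgue measure on $[0,\infty)$. For a measure $x$, define $h[x]\in\cH$ by $h[x](i,t)=\ind\{t<x(i)\}$. For a function $a$ on $\cS$, let $a\,h[x]$ be the pointwise product. Then
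\begin{equation}\label{eq:min}
\begin{aligned}
\ip{h[x]}{a\,h[m]}&=\textstyle\sum_i\min\{x(i),m(i)\}\,a(i),\\
\norm{a\,h[m]}^2&\le|m|\,\norm{a}_\infty^2.
\end{aligned}
\end{equation}
Our feature vectors are
\[
\phi(z):=h[\rho_z^b].
\]
They satisfy $\norm{\phi(z)}^2\le L$, and their kernel is $\sum_i\min\{\rho_z^b(i),\rho_{z'}^b(i)\}$.

The reason for this choice is as follows. Put $a^\mu:=J^\mu-T_bJ^\mu$, so that $\norm{a^\mu}_\infty\le L$. By \eqref{eq:pd},
\begin{equation}\label{eq:base}
q^\mu(z)-q^b(z)=\rho_z^b\,a^\mu.
\end{equation}
If $\rho_z^b$ could be replaced here by $\min\{\rho_z^b,m\}$, with one measure $m$ of small mass for all $z$, then \eqref{eq:min} would make the right side linear in $\phi(z)$ with small weights. The discarded part $(\rho_z^b-m)_+$ may have large mass. We will show that it nevertheless sits on states where decisions have little effect.

Define the \emph{influence} of $W\subseteq\cS$ on query $z$ at policy $\mu$ by
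\[
\Inf_z^\mu(W):=\max_{\mu'=\mu\text{ outside }W}|q^{\mu'}(z)-q^\mu(z)|.
\]
The theorem rests on two lemmas. The first produces the measure $m$.

\begin{lemma}\label{lem:cover}
Let Assumptions~\ref{as:cost} and \ref{as:dim} hold. Let $\eps\in(0,1]$ and $\Lambda>0$, and let $(\lambda_z)_{z\in\cZ}$ be any measures with $|\lambda_z|\le\Lambda$. For every $\mu$ there is a measure $m$ with $|m|\le256\,d\Lambda L^4/\eps^2$ such that
\begin{equation}\label{eq:cover}
\Inf_z^\mu(\{i:\lambda_z(i)>m(i)\})\le2\delta+\eps\quad\forall z\in\cZ.
\end{equation}
\end{lemma}
\begin{proof}
Set $\kappa=8\Lambda L/\eps$, $N=\lceil32dL^2/\eps\rceil$ and $m_0=0$. As long as $m_{l-1}$ violates \eqref{eq:cover}, choose a violating query $z_l$ and put $W_l=\{i:\lambda_{z_l}(i)>m_{l-1}(i)\}$. Choose $\mu_l$ equal to $\mu$ outside $W_l$ with
\begin{equation}\label{eq:gap}
|q^{\mu_l}(z_l)-q^\mu(z_l)|>2\delta+\eps,
\end{equation}
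and set
\[
\rho_l=\rho_{z_l}^{\mu_l},\qquad m_l=m_{l-1}+\kappa\rho_l.
\]
If this stops within $N-1$ steps, the final measure has mass at most $(N-1)\kappa L\le256\,d\Lambda L^4/\eps^2$, as required. Suppose that it runs for $N$ steps. We will shatter $d+1$ queries.

We first make the sets disjoint. For each $l$,
\[
\kappa\sum_{j<l}\rho_j(W_l)=m_{l-1}(W_l)\le\lambda_{z_l}(W_l)\le\Lambda.
\]
The sets $B_l=W_l\setminus\bigcup_{l<j\le N}W_j$ are disjoint, and
\begin{equation}\label{eq:lost}
\sum_l\rho_l(W_l\setminus B_l)\le\sum_j\sum_{l<j}\rho_l(W_j)\le\frac{N\eps}{8L}.
\end{equation}
Let $\bar\rho_l=\rho_l+\rho_{z_l}^\mu$. Since $|\bar\rho_l|\le2L$, disjointness gives
\begin{equation}\label{eq:cross}
\sum_l\sum_{j\ne l}\bar\rho_l(B_j)\le2LN.
\end{equation}

Next we keep only a few indices, so that their sets hardly interact. Draw $U\subseteq\{1,\dots,N\}$ uniformly among sets of size $2d$. For $l\in U$, let
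\[
X_l=\rho_l(W_l\setminus B_l)+\sum_{j\in U\setminus\{l\}}\bar\rho_l(B_j).
\]
An index lies in $U$ with probability $2d/N$, and two distinct indices do so with probability at most $(2d/N)^2$. By \eqref{eq:lost} and \eqref{eq:cross},
\[
E\sum_{l\in U}X_l\le\frac{d\eps}{4L}+\frac{8d^2L}{N}\le\frac{d\eps}{2L}.
\]
Fix a $U$ for which the sum is at most $d\eps/(2L)$. Fewer than $d$ of its indices have $X_l>\eps/(2L)$. So there is $U'\subseteq U$ of size $d+1$ with $X_l\le\eps/(2L)$ for all $l\in U'$.

Finally, for $Y\subseteq U'$, let $\mu_Y$ equal $\mu_l$ on $B_l$ for each $l\in Y$, and equal $\mu$ elsewhere. If $l\in Y$, then $\mu_Y$ and $\mu_l$ can differ only on $W_l\setminus B_l$ and on the sets $B_j$ with $j\in Y\setminus\{l\}$. Lemma~\ref{lem:basic}(a), applied with the occupancy measure of $\mu_l$, gives
\[
|q^{\mu_Y}(z_l)-q^{\mu_l}(z_l)|\le LX_l\le\eps/2.
\]
If $l\in U'\setminus Y$, then $\mu_Y$ and $\mu$ can differ only on the sets $B_j$ with $j\in Y$. Using the occupancy measure of $\mu$,
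\[
|q^{\mu_Y}(z_l)-q^{\mu}(z_l)|\le LX_l\le\eps/2.
\]
Let $t_l$ be the midpoint of $q^{\mu_l}(z_l)$ and $q^\mu(z_l)$. By \eqref{eq:gap}, $q^{\mu_Y}(z_l)$ is more than $\delta$ away from $t_l$, on one side when $l\in Y$ and on the other when $l\notin Y$. Hence $(z_l)_{l\in U'}$ is $\delta$-shattered, contradicting Assumption~\ref{as:dim}.
\end{proof}

The second lemma bounds the effect of the discarded mass by the influence of its support. No factor of $L$ is lost.

\begin{lemma}\label{lem:fill}
Let $r$ be a measure supported on $W$ with $r\le p_z+\alpha rP_b$. Then $|r\,a^\mu|\le\Inf_z^\mu(W)$.
\end{lemma}
\begin{proof}
Consider the MDP in which only the action $\mu(i)$ is allowed at each $i\notin W$. Let $J^-$ and $J^+$ be its smallest and largest value functions. Each belongs to a deterministic policy that equals $\mu$ outside $W$. On $W$, their Bellman equations give $J^-\le T_bJ^-$ and $J^+\ge T_bJ^+$. Therefore, on $W$,
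\begin{align*}
a^\mu&\le(I-\alpha P_b)(J^\mu-J^-),\\
-a^\mu&\le(I-\alpha P_b)(J^+-J^\mu).
\end{align*}
Multiply on the left by $r$. Since $r(I-\alpha P_b)\le p_z$ and $J^-\le J^\mu\le J^+$, we obtain $r\,a^\mu\le p_z(J^\mu-J^-)$ and $-r\,a^\mu\le p_z(J^+-J^\mu)$. Both right sides are at most $\Inf_z^\mu(W)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:universal}
Let Assumptions~\ref{as:cost} and \ref{as:dim} hold, and let $\eps\in(0,1]$. For every policy $\pi$ there is $\theta\in\cH$ with
\[
\norm{\theta}\le\frac{16\sqrt d}{\eps(1-\alpha)^4}
\]
such that
\[
\max_{z\in\cZ}|q^\pi(z)-q^b(z)-\ip{\phi(z)}{\theta}|\le2\delta+\eps.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(c), it suffices to treat a deterministic policy $\mu$. Apply Lemma~\ref{lem:cover} with $\lambda_z=\rho_z^b$ and $\Lambda=L$ to obtain $m$. Put
\[
\tilde m=m(I-\alpha P_b)^{-1},\qquad\theta=a^\mu h[\tilde m].
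\]
Then $\tilde m\ge m$ and $|\tilde m|=L|m|\le256\,dL^6/\eps^2$. The bound on $\norm\theta$ follows from \eqref{eq:min}.

Fix $z$ and let $r=(\rho_z^b-\tilde m)_+$. By \eqref{eq:min} and \eqref{eq:base},
\[
q^\mu(z)-q^b(z)-\ip{\phi(z)}{\theta}=r\,a^\mu.
\]
Since $\rho_z^b=p_z+\alpha\rho_z^bP_b$ and $\tilde m=m+\alpha\tilde mP_b$,
\begin{align*}
\rho_z^b-\tilde m&=p_z-m+\alpha(\rho_z^b-\tilde m)P_b\\
&\le p_z+\alpha rP_b.
\end{align*}
The last expression is nonnegative, so $r\le p_z+\alpha rP_b$. Also, $r$ is supported on $\{i:\rho_z^b(i)>m(i)\}$. Lemma~\ref{lem:fill} and \eqref{eq:cover} now give $|r\,a^\mu|\le2\delta+\eps$.
\end{proof}

\begin{remark}\label{rem:converse}
The converse is standard. Take any features with squared norms at most $\Lambda$. Suppose that every $q^\mu-q^b$ is within $\eta$ of a linear function whose weights have norm at most $R$. If $n$ queries are $(\eta+\eps)$-shattered, averaging over signs gives $n\eps\le R\sqrt{n\Lambda}$, so $n\le R^2\Lambda/\eps^2$. Thus Assumption~\ref{as:dim} and approximability by $\phi$ are equivalent, up to polynomial factors in complexity and a constant factor in accuracy.
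\end{remark}

The algorithms of \cite{ws22} use finitely many features and fit them on a small set. Both are available here.

\begin{corollary}\label{cor:finite}
Fix the transition probabilities, the measures $p_z$, and $b$, $d$ and $\eps\in(0,1]$.

(a) There is a matrix $\Phi\in\mathbb R^{\cZ\times k}$ with
\[
k=O\big(dL^9\eps^{-4}\log(2|\cZ|)\big)
\]
such that $\min_w\norm{q^\pi-q^b-\Phi w}_\infty\le2\delta+2\eps$ for every $\pi$, simultaneously for all costs and $\delta$ satisfying Assumptions~\ref{as:cost} and \ref{as:dim}.

(b) For any such costs and any $\pi$, there is $\cD\subseteq\cZ$ with $|\cD|\le256\,dL^9/\eps^4$ that has the following property. The vector $\theta$ of least norm that fits $q^\pi-q^b$ within $2\delta+\eps$ on $\cD$ fits it within $2\delta+2\eps$ on all of $\cZ$.
\end{corollary}
\begin{proof}
(a) Work in the finite-dimensional span of the $\phi(z)$. Let $G$ be a standard Gaussian matrix with $k$ rows, and let row $z$ of $\Phi$ be $(G\phi(z))^\top$. The convex hull $\Gamma$ of the points $\pm\phi(z)$ has Gaussian width at most $\sqrt{2L\log(2|\cZ|)}$. The $M^*$ bound \cite[Thm.~9.4.2]{vershynin} states that the expected diameter of $\Gamma\cap\ker G$ is at most an absolute constant times the width divided by $\sqrt k$. Fix a $G$ that attains this bound. This choice does not involve the costs.

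For $f(z)=\ip{\phi(z)}{\theta}$, linear programming duality gives
\begin{align*}
\min_w\norm{f-\Phi w}_\infty&=\max_{\norm y_1\le1,\ \Phi^\top y=0}y^\top f\\
&\le\norm\theta\max_{x\in\Gamma\cap\ker G}\norm x.
\end{align*}
For the $\theta$ of Theorem~\ref{thm:universal} and the stated $k$, this is at most $\eps$.

(b) Start with $\cD$ empty. While the current least-norm fit $\theta$ has error above $2\delta+2\eps$ at some query, add that query. The new fit $\theta'$ satisfies $\norm{\theta'-\theta}\ge\eps/\sqrt L$. Since $\theta$ is the projection of $0$ onto a convex set containing $\theta'$, we have $\norm{\theta'}^2\ge\norm\theta^2+\eps^2/L$. By Theorem~\ref{thm:universal}, these squared norms never exceed $256\,dL^8/\eps^2$.
\end{proof}

Lemma~\ref{lem:cover} also shows how restrictive it is to approximate all \emph{state} values.

\begin{corollary}\label{cor:state}
Let Assumptions~\ref{as:cost} and \ref{as:dim} hold for state values. For every $\mu$ and $\eps\in(0,1]$, all but $256\,dL^4/\eps^2$ states $i$ satisfy $\max_u|Q^\mu(i,u)-J^\mu(i)|\le2\delta+\eps$.
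\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:cover} with $\lambda_i$ the point mass at $i$. At most $|m|$ states have $m(i)\ge1$. Every other state has $\Inf_i^\mu(\{i\})\le2\delta+\eps$, and Lemma~\ref{lem:basic}(b) applies.
\end{proof}

So $\delta_2$ in \cite{ws22} can be small only if few states offer an important choice, and a neural network would not change this. The assumption on action values is much less restrictive. For example, it holds with $\delta=0$ for all costs whenever the rows $P_z$ span a space of dimension $d$, even if every state has a large action gap.

We close the section by showing that several aspects of these results cannot be improved.

\begin{proposition}\label{prop:sharp}
(a) The factor $2$ multiplying $\delta$ in Corollary~\ref{cor:finite}(a), and hence in Theorem~\ref{thm:universal}, cannot be reduced.

(b) There are an MDP and a set of policies whose state values have pseudo-dimension at most $d$, but need $\frac34 2^d-1$ linear features for error $1/4$.

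(c) The factor $\log(2|\cZ|)$ in Corollary~\ref{cor:finite}(a) cannot be removed.
\end{proposition}
\begin{proof}
Take states $1,\dots,n$ with two actions each, both leading to an absorbing state of zero cost.

(a) Let $0<\delta\le1/4$ and consider any $k<n$ features. Choose $y\in\mathbb R^n$ orthogonal to them on these states, with $\norm y_1=1$. Let the base action cost $1/2$ and the other action at $i$ cost $1/2+2\delta\,\mathrm{sign}(y_i)$. No state is $\delta$-shattered. The policy $\mu$ that never takes the base action has $y^\top(J^\mu-J^b-\Phi w)=2\delta$ for all $w$. So its error is at least $2\delta$.

(b) Let $n=2^d$ and let the actions cost $0$ and $1$. Identify a policy with its cost vector in $\{0,1\}^n$, which is also its value. Take the $n$ policies $(\ind+s)/2$, where $s$ ranges over the rows of the Sylvester--Hadamard matrix. They shatter at most $d$ states. If $k$ features have error at most $1/4$, then each row is within squared Euclidean distance $n/4$ of a fixed space of dimension at most $k+1$. By orthogonality, these squared distances sum to at least $n(n-k-1)$. Hence $k+1\ge3n/4$.

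(c) To the MDP in (b), add a state for each nonconstant row $s$. Its actions cost nothing and lead to a uniformly random $i$ with $s(i)=1$. Its action values are $\alpha(\ind+s)^\top\mu/n$, and no other action values depend on $\mu$. By Remark~\ref{rem:converse}, Assumption~\ref{as:dim} holds with $d=\lceil2/\delta^2\rceil$ for every $\delta>0$, whatever $n$ is. On the new states, the nonconstant policies from (b) give $n-1$ vectors of sup norm $\alpha$ at mutual distance $\alpha/2$. Approximants with error $\alpha/8$ have norm at most $9\alpha/8$ and mutual distance at least $\alpha/4$. If they lie in a space of dimension $k$, comparing volumes gives $n-1\le10^k$.
\end{proof}

\section{Gradient Descent Algorithm}\label{sec:gd}
The kernel of Section~\ref{sec:universal} compares occupancy measures, which may be hard to compute. We now replace it by a kernel that can be estimated without bias from rollouts, at the price of a factor $L$ in the approximation error. Throughout this section the queries are action values, so $z$ denotes a state-action pair. By Remark~\ref{rem:vq}, this also covers classes that approximate state values.

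We make two further assumptions. The first says what it means for the model to be known.

\begin{assumption}\label{as:model}
For any pair $z$ and state $j$, one can in unit time sample a cost and a next state from $z$, evaluate $P_z(j)$, and evaluate $b(j)$.\hfill$\diamond$
\end{assumption}

The base policy may simply repeat one action. Performance is measured from an initial distribution $\xi$. The second assumption is the usual single-policy coverage condition \cite{kl}. It takes the place of the set of evaluation states supplied in \cite{ws22}.

\begin{assumption}\label{as:nu}
One can sample in unit time from a distribution $\nu$ on $\cS$ such that $\omega:=(1-\alpha)\xi(I-\alpha P_{\mu^*})^{-1}$ satisfies $\omega\le C\nu$.\hfill$\diamond$
\end{assumption}

A \emph{$\pi$-rollout from $z$} starts at $z_0=z$, follows $\pi$ afterwards, and returns the pair $z_\tau$ at an independent time $\tau$ with $\Pr(\tau=t)=(1-\alpha)\alpha^t$. Let $z'$ be returned by a $b$-rollout from $z$. Define
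\begin{gather*}
\psi(z):=h[\alpha P_z],\qquad\tilde\phi(z):=L\,E[\psi(z')],\\
f_\theta(z):=Q^b(z)+\ip{\tilde\phi(z)}{\theta}.
\end{gather*}
Note that $\norm{\psi(z)}\le1$. For a target accuracy $\eps\in(0,1]$, set
\begin{gather*}
\zeta=\frac{\eps}{10LC|\cA|},\qquad\eta=2L\delta+\zeta,\qquad\beta=\frac{\zeta}{L^2},\\
R=\frac{16\sqrt dL^4}{\zeta},\quad n=\Big\lceil\frac{R^2L^2}{\zeta^2}\Big\rceil,\quad K=\Big\lceil\frac{2L^2\ln|\cA|}{\zeta^2}\Big\rceil.
\end{gather*}

Algorithm~\ref{alg} stores each weight vector as a list $\theta=\sum_lw_l\psi(y_l)$ of at most $n$ terms with $|w_l|\le1$. It uses the following three routines, always with fresh randomness.

\emph{Estimating $f_\theta(z)$.} Obtain $z'$ by a $b$-rollout from $z$, and sample a cost $\hat g$ and a next state $j$ from $z'$. By \eqref{eq:min},
\[
L\Big(\hat g+\alpha\sum_lw_l\min\Big\{1,\frac{P_{y_l}(j)}{P_{z'}(j)}\Big\}\Big)
\]
has mean $f_\theta(z)$. Its absolute value is at most $L(1+n)$. Let $\hat f_\theta(z)$ be the average of $\lceil L^2(1+n)^2/\zeta^2\rceil$ independent copies. Then $E|\hat f_\theta(z)-f_\theta(z)|\le\zeta$.

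\emph{Estimating $Q^\pi(z)$.} Sample a cost at the pair returned by a $\pi$-rollout from $z$, and multiply it by $L$. Let $\hat Q^\pi(z)$ be the average of $\lceil L^2/\zeta^2\rceil$ independent copies. Then $E|\hat Q^\pi(z)-Q^\pi(z)|\le\zeta$.

\emph{Playing $\pi_k$ at state $i$.} For each $l<k$ and $u\in\cA$, let $F_l(u)$ be $\hat f_{\theta_l}(i,u)$ clipped to $[0,L]$. Choose $u$ with probability proportional to $\exp(-\beta\sum_{l<k}F_l(u))$. Given $\theta_0,\dots,\theta_{k-1}$, this defines a stationary randomized policy. It simulates only the base policy, so there is no recursion.

\begin{algorithm}
\caption{Gradient Descent Policy Iteration Without Given Features}\label{alg}
\textbf{Input}: $d,\delta,C,\eps$, the model, and a sampler for $\nu$.
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE Set $\theta_{k,0}=0$.
\FOR{$\ell=0,\dots,n-1$}
\STATE Draw $z=(i,u)$ with $i\sim\nu$ and $u$ uniform.
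\STATE Compute $\hat\Delta=\hat Q^{\pi_k}(z)-\hat f_{\theta_{k,\ell}}(z)$.
\STATE Set $s=\mathrm{sign}(\hat\Delta)\ind\{|\hat\Delta|>\eta\}$.
\STATE Obtain $y$ by a new $b$-rollout from $z$.
\STATE Set $\theta_{k,\ell+1}=\theta_{k,\ell}+\beta Ls\,\psi(y)$.
\ENDFOR
\STATE Choose $\theta_k$ uniformly from $\theta_{k,0},\dots,\theta_{k,n-1}$.
\ENDFOR
\STATE Return $\hat\pi$, chosen uniformly from $\pi_0,\dots,\pi_{K-1}$.
\end{algorithmic}
\end{algorithm}

The analysis needs two lemmas. The first shows that good weights exist, and the second that the inner loop fits nearly as well as they do.

\begin{lemma}\label{lem:rollout}
Under Assumptions~\ref{as:cost} and \ref{as:dim}, every policy $\pi$ has a vector $\theta^\pi$ with $\norm{\theta^\pi}\le R$ and $\norm{Q^\pi-f_{\theta^\pi}}_\infty\le\eta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(c), we may take a deterministic policy $\mu$. Apply Lemma~\ref{lem:cover} with $\lambda_z=\alpha P_z$, $\Lambda=1$ and accuracy $\zeta/L$. Let $\theta^\mu=a^\mu h[m]$, so that $\norm{\theta^\mu}\le R$. For any pair $z'$, the measure $r=(\alpha P_{z'}-m)_+$ satisfies $r\le p_{z'}$. By \eqref{eq:min} and Lemma~\ref{lem:fill},
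\[
|\alpha P_{z'}a^\mu-\ip{\psi(z')}{\theta^\mu}|=|r\,a^\mu|\le2\delta+\zeta/L.
\]
If $z'$ comes from a $b$-rollout from $z$, then $L\,E[\alpha P_{z'}]=\rho_z^b$. Take the expectation over $z'$, multiply by $L$, and use \eqref{eq:base}.
\end{proof}

\begin{lemma}\label{lem:sgd}
Let $e_k(z)=(|Q^{\pi_k}(z)-f_{\theta_k}(z)|-\eta)_+$. Under Assumptions~\ref{as:cost}--\ref{as:nu}, $E[e_k(z)]\le5\zeta$ for each $k$, where $z$ is an independent draw as in line 4.
\end{lemma}
\begin{proof}
Condition on $\theta_0,\dots,\theta_{k-1}$, and let $\theta^*=\theta^{\pi_k}$ be given by Lemma~\ref{lem:rollout}. Consider one inner step from $\theta$ to $\theta'$. Put $\Delta=Q^{\pi_k}(z)-f_\theta(z)$, so that $E|\hat\Delta-\Delta|\le2\zeta$. The number $\ip{\tilde\phi(z)}{\theta^*-\theta}$ is within $\eta$ of $\Delta$. Hence
\begin{align*}
s\ip{\tilde\phi(z)}{\theta^*-\theta}&\ge s\hat\Delta-|s|\eta-|\hat\Delta-\Delta|\\
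&=(|\hat\Delta|-\eta)_+-|\hat\Delta-\Delta|\\
&\ge(|\Delta|-\eta)_+-2|\hat\Delta-\Delta|.
\end{align*}
Given $\theta$, $z$ and $s$, the vector $L\psi(y)$ has mean $\tilde\phi(z)$ and norm at most $L$. Expanding the square,
\begin{align*}
E\norm{\theta'-\theta^*}^2\le{}&E\norm{\theta-\theta^*}^2+\beta^2L^2\\
&-2\beta\big(E(|\Delta|-\eta)_+-4\zeta\big).
\end{align*}
Sum over the $n$ steps. Since $\theta_k$ is a uniformly chosen iterate,
\[
E[e_k(z)]\le4\zeta+\frac{R^2}{2\beta n}+\frac{\beta L^2}{2}\le5\zeta.
\]
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:cost}--\ref{as:nu} hold, with Assumption~\ref{as:dim} for action values. The policy returned by Algorithm~\ref{alg} satisfies
\[
E[\xi J^{\hat\pi}]-\xi J^*\le\frac{4\delta}{(1-\alpha)^2}+\eps.
\]
The expected number of arithmetic operations and model calls, both for training and for each action of $\hat\pi$, is polynomial in $d$, $L$, $|\cA|$, $C$ and $1/\eps$. The bound does not depend on $|\cS|$.
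\end{theorem}
\begin{proof}
Condition on $\theta_0,\dots,\theta_{K-1}$. Fix a state $i$ and let $u^*=\mu^*(i)$. Draw the clipped vectors $F_0,\dots,F_{K-1}$ at $i$ independently. Let $x_k$ be the distribution on $\cA$ proportional to $\exp(-\beta\sum_{l<k}F_l)$. For any sequence of losses in $[0,L]$, the exponential weights bound \cite[Thm.~2.2]{cbl} states that
\[
\frac1K\sum_{k<K}\big(x_k^\top F_k-F_k(u^*)\big)\le\frac{\ln|\cA|}{\beta K}+\frac{\beta L^2}{8},
\]
and the right side is at most $\zeta$.

The vector $x_k$ is independent of $F_k$ and has mean $\pi_k(\cdot|i)$. Since $Q^{\pi_k}$ takes values in $[0,L]$, clipping does not increase the error, so
\[
|E[F_k(u)]-Q^{\pi_k}(i,u)|\le\eta+\zeta+e_k(i,u).
\]
The numbers $|\pi_k(u|i)-\ind\{u=u^*\}|$ are at most $1$ and sum to at most $2$. Taking expectations in the regret bound therefore gives
\begin{align*}
&\frac1K\sum_{k<K}\big(J^{\pi_k}(i)-Q^{\pi_k}(i,u^*)\big)\\
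&\qquad\le2\eta+3\zeta+\frac1K\sum_{k<K}\sum_ue_k(i,u).
\end{align*}

By \eqref{eq:pd}, $\xi(J^{\pi_k}-J^*)=L\,\omega(J^{\pi_k}-T_{\mu^*}J^{\pi_k})$. Average the last display over $i\sim\omega$ and remove the conditioning. Assumption~\ref{as:nu} and Lemma~\ref{lem:sgd} yield
\begin{align*}
E[\xi J^{\hat\pi}]-\xi J^*&\le L(2\eta+3\zeta+5C|\cA|\zeta)\\
&\le4L^2\delta+10LC|\cA|\zeta=4L^2\delta+\eps.
\end{align*}

It remains to count operations. One value of $\hat f_\theta$ takes $O((L+n)L^2n^2/\zeta^2)$ operations in expectation. One action of $\pi_k$ needs at most $K|\cA|$ such values. One value of $\hat Q^{\pi_k}$ needs $O(L^3/\zeta^2)$ actions in expectation. Training has $Kn$ inner steps. All of these quantities are polynomial in the stated parameters.
\end{proof}

\begin{remark}
The error floor in Theorem~\ref{thm:alg} is not multiplied by $C$ or by $\sqrt d$. It has the same horizon dependence as the classical bound $2\alpha\delta/(1-\alpha)^2$ for approximate policy iteration \cite{bt}, which presupposes a routine that returns sup-norm fits. With given linear features, a floor of order $\sqrt d\,\delta/(1-\alpha)$ is attainable up to logarithms \cite{capi}.
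\end{remark}

\begin{remark}
Neither Assumption~\ref{as:dim} nor Assumption~\ref{as:nu} can be dropped, as the tree of \cite{kmn} shows. Take a binary tree of depth $D$ with absorbing leaves, and let $L=2D$, so that $\alpha^D\ge1/2$. All costs are $1$, except for cost $0$ at one uniformly hidden leaf. An algorithm that makes $N$ calls in training and execution reaches this leaf with probability at most $(N+1)2^{-D}$. So loss below $L/4$ requires exponentially many calls. Yet $Q^\mu$ is determined by the deepest wrong turn of $\mu$ on the path to the hidden leaf. Hence Assumption~\ref{as:dim} holds with $\delta=0$ and $d=\lceil\log_2(D+1)\rceil$.

Now take $M$ independent trees, with $\xi$ uniform on the roots and $\nu=\omega$. Assumption~\ref{as:nu} holds with $C=1$. Training calls and draws from $\nu$ touch the tree of the initial state with probability at most $N/M$. For large $M$ the same lower bound applies.
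\end{remark}

\section{Conclusion}
If any small function class approximates the values of all policies, then so does one explicit linear class determined by the dynamics and the value of a base policy. When the model is known and an optimal policy is covered, the existence of such a class already suffices for planning in polynomial time. Any superpolynomial advantage of neural networks in this setting must therefore come from approximating only some of the policies. Several questions remain open:
\begin{itemize}
\item Our polynomials have high degree, and Algorithm~\ref{alg} is not meant to be practical. We do not know the best dependence on $1/(1-\alpha)$ in Theorem~\ref{thm:universal}.
\item The computable features lose a factor $1/(1-\alpha)$ in accuracy compared with those of Theorem~\ref{thm:universal}. Recovering it would lower the error floor of Theorem~\ref{thm:alg} to $O(\delta/(1-\alpha))$.
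\item One may ask only that the lookahead policies of a given class be approximable. Proposition~\ref{prop:sharp}(b) rules out universal features for arbitrary sets of policies, but it does not settle this case.
\end{itemize}

\end{document}
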